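# On Verifying Most General Solutions for Parametric Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\phi(\bar x,\bar y)$ be a quantifier-free constraint over a theory with if-then-else terms, and let $\bar t$ be terms which solve it whenever the parameters $\bar y$ satisfy a condition $\psi$. Sofronie-Stokkermans showed, for conjunctions of literals and under assumptions on the theory, that the substitution $x_i\mapsto(\mathsf{if}\ \phi\ \mathsf{then}\ x_i\ \mathsf{else}\ t_i)$ is then a most general and reproductive solution. We give a shorter proof, which uses only the defining property of if-then-else. It needs neither a distinguished model nor quantifier elimination. Given a particular solution, the argument also covers discriminator varieties, without their structure theory, and quantifier-free constraints on an unknown function.

## 1 Introduction

A parametric constraint is a problem
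$$\exists x_1\dots\exists x_n\ \phi(x_1,\dots,x_n,y_1,\dots,y_m),\tag{1}$$
in which the unknowns $\bar x$ are to be expressed in terms of the parameters $\bar y$. Suppose that one solution $\bar t$ is known, valid under a condition $\psi(\bar y)$. The main theorem of Sofronie-Stokkermans [8, Theorem 3] describes all solutions by the substitution
$$\sigma(x_i)=\mathsf{if}\ \phi\ \mathsf{then}\ x_i\ \mathsf{else}\ t_i .$$
It makes four assertions, all relative to $\psi$:

- $\sigma$ is a solution;
- every solution is an instance of $\sigma$;
- the map defined by $\sigma$ takes its values in the solution set;
- this map fixes every solution.

The construction goes back to Löwenheim's formula for Boolean equations [3,4]. It was extended to primal algebras by Nipkow [5] and to discriminator varieties by Burris [1]. Prešić [6] studied reproductive solutions of arbitrary equations, and Wernhard [9] adapted Löwenheim's construction to unknown predicates.

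The proof in [8], the only one of this theorem known to us, is already elementary. It verifies the four assertions in turn by computing values in a distinguished model. We make one case distinction, for the first assertion. The other three are then instances of formulae already at hand.

The idea of this reduction is not ours. The two properties of $\sigma$ that we isolate are a conditional, first-order form of the definition of Ghilardi's projective unifiers [2]. For varieties, Słomczyńska [7, Propositions 2.6 and 2.7] records that such unifiers are reproductive and most general. Our contribution is to apply this pattern to (1), with the following results:

- We prove [8, Theorem 3] in a few lines. The proof works for every quantifier-free $\phi$ with a given conditional solution, in every theory with if-then-else terms. Such a theory may be described by a class of models, a case left for future work in [8].
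- We deduce the result on solvable equations with parameters in discriminator varieties [8, Theorem 2], without passing to quotients by maximal congruences.
- We apply the argument to quantifier-free constraints on an unknown function, again from a given particular solution.

No result from the literature is used in the proofs.

*Structure of the paper.* Sections 2 and 3 fix the notation. Section 4 contains the main theorem and its proof. Sections 5 and 6 treat discriminator varieties and unknown functions, and Section 7 concludes.

## 2 Preliminaries

We work in first-order logic with equality $\approx$. For a theory $\mathcal T'$, the notation $\mathcal T'\models\chi$ means that $\chi$ is true in every model of $\mathcal T'$ under every valuation. Substitutions, equations and evaluation apply to tuples componentwise.

The value of a term $r$ in a structure $\mathcal B$ under a valuation $\beta$ is written $\mathcal B(\beta)(r)$. The valuation $\beta^{\bar a}$ maps $\bar x$ to $\bar a$ and agrees with $\beta$ elsewhere.

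**Definition 1 (following [8]).** A *conditional solution* of (1) under $\psi(\bar y)$ is a substitution $\sigma$ which fixes $\bar y$ and satisfies $\mathcal T'\models\psi\to\sigma(\phi)$. It is *most general* if for every conditional solution $\mu$ there is a substitution $\delta$ such that $\mathcal T'\models\psi\to\delta(\sigma(z))\approx\mu(z)$ for all variables $z$.

## 3 If-then-else operations

**Definition 2.** A theory $\mathcal T'$ *has conditionals* if for every predicate symbol $p$, equality included, there is a term $\mathsf{ite}_p(\bar w,u,v)$ such that $\mathcal T'$ entails
$$p(\bar w)\to\mathsf{ite}_p(\bar w,u,v)\approx u\qquad\text{and}\qquad\neg p(\bar w)\to\mathsf{ite}_p(\bar w,u,v)\approx v .$$

**Example 1.** In [8], a model $\mathcal A$ of a theory $\mathcal T$ is expanded to a structure $\mathcal A'$ by operations $\mathsf{ite}_p$ with exactly this behaviour, and $\mathcal T'$ is the theory of $\mathcal A'$. This theory has conditionals. So does the theory of any class of such expansions. ∎

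For quantifier-free $\chi$, the term $\mathsf{if}\ \chi\ \mathsf{then}\ u\ \mathsf{else}\ v$, abbreviated $[\chi](u,v)$, is defined by
$$\begin{aligned}
[\top](u,v)&=u, & [p(\bar r)](u,v)&=\mathsf{ite}_p(\bar r,u,v),\\
[\neg\chi](u,v)&=[\chi](v,u), & [\chi\wedge\chi'](u,v)&=[\chi]([\chi'](u,v),v).
\end{aligned}$$
The other connectives are treated as abbreviations. For a conjunction of literals, bracketed to the right, this is the nested term of [8].

Negation exchanges the two branches, and a conjunction returns $u$ if both tests succeed and $v$ if either fails. So Definition 2 extends from atoms to all quantifier-free $\chi$: for all terms $u,v$,
$$\mathcal T'\models\chi\to[\chi](u,v)\approx u,\qquad\mathcal T'\models\neg\chi\to[\chi](u,v)\approx v.\tag{2}$$

## 4 Most general solutions

**Theorem 1.** *Let $\mathcal T'$ be a theory with conditionals, $\phi(\bar x,\bar y)$ a quantifier-free formula, $\psi(\bar y)$ a formula, and $\bar t=t_1,\dots,t_n$ terms with $\mathcal T'\models\psi\to\phi(\bar t,\bar y)$. Let*
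$$\sigma(x_i)=\mathsf{if}\ \phi\ \mathsf{then}\ x_i\ \mathsf{else}\ t_i\qquad(1\le i\le n),$$
*and let $\sigma$ fix all other variables.*

*(i) The substitution $\sigma$ is a most general conditional solution. More precisely:*

- *(a) $\mathcal T'\models\psi\to\sigma(\phi)$.*
- *(b) If $\mu$ is any substitution with $\mathcal T'\models\psi\to\mu(\phi)$, then $\mathcal T'\models\psi\to\mu(\sigma(z))\approx\mu(z)$ for every variable $z$.*

*(ii) Let $\mathcal B$ be a model of $\mathcal T'$ and $\beta$ a valuation with $(\mathcal B,\beta)\models\psi$. Put*
$$S=\{\bar a\in|\mathcal B|^n\mid(\mathcal B,\beta^{\bar a})\models\phi\},\qquad F(\bar a)=\mathcal B(\beta^{\bar a})(\sigma(\bar x)).$$
*Then $F$ is a reproductive solution, that is:*

- *(a) $F(|\mathcal B|^n)\subseteq S$.*
- *(b) $F(\bar a)=\bar a$ for every $\bar a\in S$.*

*In particular, $F(|\mathcal B|^n)=S$.*

*Proof:* By (2), $\mathcal T'$ entails
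$$\phi\to\sigma(\bar x)\approx\bar x\tag{3}$$
and $\neg\phi\to\sigma(\bar x)\approx\bar t$. So under $\psi$ the tuple $\sigma(\bar x)$ equals a tuple satisfying $\phi$, namely $\bar x$ in the first case and $\bar t$ in the second. This is (i)(a).

The $\mu$-instance of (3) is $\mu(\phi)\to\mu(\sigma(\bar x))\approx\mu(\bar x)$. As $\sigma$ fixes the other variables, this gives (i)(b).

Each $\beta^{\bar a}$ satisfies $\psi$, since it agrees with $\beta$ on $\bar y$. Read at $\beta^{\bar a}$, (i)(a) says that $F(\bar a)\in S$, and (3) says that $F(\bar a)=\bar a$ if $\bar a\in S$. This is (ii). □

**Remark 1.** Theorem 3 of [8] is the special case in which:

- $\mathcal T'$ and $\mathcal B=\mathcal A'$ are as in Example 1;
- $\phi$ is a conjunction of literals;
- $\psi$ is equivalent to $\exists\bar x\,\phi$ with respect to $\mathcal T$.

The assumptions (A1)–(A3) made there serve only to supply $\mathcal A$, $\psi$ and $\bar t$. The terms $\bar t$ are a hypothesis in both versions. This hypothesis cannot be dropped, because every conditional solution provides such terms.

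**Remark 2.** In that special case $\phi$ implies $\psi$, so (3) is equivalent to assertion (ii)(b) for all $\beta$. Apart from the meaning of the else-branch, the proof therefore establishes nothing that the theorem does not itself assert.

**Example 2.** In linear real arithmetic, let $\phi=(y_1<x\wedge x<y_2)$ and $\psi=(y_1<y_2)$. A most general conditional solution is
$$\sigma(x)=\mathsf{if}\ y_1<x\wedge x<y_2\ \mathsf{then}\ x\ \mathsf{else}\ \tfrac12(y_1+y_2).$$
More generally, let $\psi=\bigvee_j\phi(r_j,\bar y)$ for finitely many test terms $r_j(\bar y)$. Let $t$ be the nested conditional which returns the first $r_j$ satisfying $\phi$, and a fixed constant if there is none. Then $\psi$ implies $\phi(t,\bar y)$ by (2), and Theorem 1 gives [8, Theorem 4]. ∎

## 5 Unification in discriminator varieties

A *discriminator variety* $\mathcal V$ is a variety generated by a class $K$ on which some term $d$ satisfies $d(a,a,c)=c$, and $d(a,b,c)=a$ for $a\neq b$. A *switching term* on an algebra is a term $s$ with $s(a,a,c,e)=c$, and $s(a,b,c,e)=e$ for $a\ne b$.

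The next statement is [8, Theorem 2], which adds parameters to a theorem of Burris [1]. The proof in [8] uses the fact that the maximal congruences of an algebra in $\mathcal V$ separate its elements. We avoid this by checking two identities on the generators, as is customary for Boolean algebras.

**Corollary 2.** *Let $\mathcal V$ be a discriminator variety, and let $s$ be a switching term on its simple algebras. Let $p(\bar x,\bar y)$, $q(\bar x,\bar y)$ and $\bar t$ be terms with $\mathcal V\models p(\bar t,\bar y)\approx q(\bar t,\bar y)$. Put $\sigma(x_i)=s(p,q,x_i,t_i)$, and let $\sigma$ fix all other variables.*

*Then assertions (i) and (ii) of Theorem 1 hold for the theory of $\mathcal V$, with $\phi=(p\approx q)$ and $\psi=\top$. Thus $\sigma$ is a most general unifier, and it defines a reproductive solution in every algebra of $\mathcal V$.*

*Proof:* Let $K$ and $d$ be as above. If a congruence $\theta$ on a member of $K$ relates two distinct elements $a,b$, then $a=d(a,b,c)\mathrel\theta d(a,a,c)=c$ for all $c$. So every member of $K$ is simple or has one element, and $s$ is a switching term on it.

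Theorem 1 therefore applies to the theory of $K$, with $\mathsf{ite}_\approx=s$. Hence $K$ satisfies
$$\sigma(p)\approx\sigma(q)\qquad\text{and}\qquad s(w,w,u,v)\approx u .$$
These are identities, so they hold in $\mathcal V$. The first is (i)(a) for $\mathcal V$, and the second implies (3) for $\mathcal V$. The last two paragraphs of the proof of Theorem 1 use nothing else. □

## 6 Second-order constraints

Let the unknown now be a function symbol $f$ which does not occur in the terms $\mathsf{ite}_p$. A *function expression* has the form $h=\lambda\bar z.\,r$, where $r$ is a term and $\bar z$ are fresh variables, one for each argument of $f$.

We write $G[f\mapsto h]$ for the result of replacing each occurrence of $f$ in $G$ by $h$ and evaluating the applications. For quantifier-free $G$, this formula is true exactly when $G$ is true with $f$ interpreted as the function denoted by $h$.

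**Theorem 3.** *Let $\mathcal T'$ have conditionals, and let $f$ be as above. Let $G$ be a quantifier-free formula, $\Gamma$ a formula, and $f_0$ a function expression with $\mathcal T'\models\Gamma\to G[f\mapsto f_0]$. Put*
$$e=\lambda\bar z.\ \mathsf{if}\ G\ \mathsf{then}\ f(\bar z)\ \mathsf{else}\ f_0(\bar z).$$

- *(i) $\mathcal T'\models\Gamma\to G[f\mapsto e]$.*
- *(ii) If $h$ is a function expression with $\mathcal T'\models\Gamma\to G[f\mapsto h]$, then $\mathcal T'\models\Gamma\to e[f\mapsto h](\bar u)\approx h(\bar u)$ for all variables $\bar u$.*

*Proof:* (i) The test $G$ does not involve $\bar z$. By (2), $e$ denotes the same function as $f$ if $G$ holds, and the same function as $f_0$ otherwise. Under $\Gamma$, this function satisfies $G$ in both cases.

(ii) Since $f$ occurs in no $\mathsf{ite}_p$, the term $e[f\mapsto h](\bar u)$ is a conditional with test $G[f\mapsto h]$ and then-branch $h(\bar u)$. Under $\Gamma$ the test is true, and (2) applies. □

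In [8, Section 6], $\Gamma$ and $f_0$ are constructed for conjunctions of flat literals. For those data, Theorem 3 gives [8, Theorem 8]. We do not simplify that construction. Once $f_0$ is given, however, flatness plays no role.

**Example 3.** The non-flat constraint $G=\big(g(f(x))\approx f(g(x))\big)$ is discussed at the end of [8, Section 6]. It is solved by $f_0=\lambda z.\,z$ with $\Gamma=\top$. Hence $\lambda z.\ \mathsf{if}\ G\ \mathsf{then}\ f(z)\ \mathsf{else}\ z$ is a most general solution in the sense of Theorem 3. ∎

## 7 Conclusion

Given a particular solution, the four assertions of [8, Theorem 3] follow from one case distinction and from instances of formula (3). The argument is valid in every theory with conditionals. It also replaces the separate verifications made in [8] for discriminator varieties, linear arithmetic and unknown functions. What depends on the theory is the task of finding the condition $\psi$ and the particular solution $\bar t$.
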